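# Global Data-Driven Second-Order Sliding Mode Control of a Class of Nonlinear Systems with Finitely Many Redesigns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-input systems that consist of unknown polynomial upper dynamics with a known degree bound, and a scalar lower equation with an unknown locally Lipschitz drift and an unknown positive input gain. The state is measured exactly. The matched and unmatched disturbances are bounded and Lipschitz, and a bound on the magnitude of the unmatched one is known. For this class, Samari, Incremona, Ferrara and Lavaei obtain a second-order sliding mode and semiglobal ultimate boundedness, provided that a data-dependent matrix inequality is feasible, a differentiator has converged, and a closed-loop signal is bounded during the reaching phase. We remove these three hypotheses and make the result global. We keep their assumption that some unknown polynomial feedback gives the upper dynamics an input-to-state stability Lyapunov function with quadratic bounds. From every initial state, our controller redesigns the sliding variable finitely many times and enforces an exact second-order sliding mode with a bounded Lipschitz input. Any prescribed ultimate bound on the upper state that such a Lyapunov function certifies for the true plant is met within a factor $1+\varepsilon$. Each redesign is a generally nonconvex selection problem, assumed to be solved instantaneously. When the matrix inequality is feasible, no redesign is needed and the earlier ultimate bound holds globally. We also give a family of admissible plants for which no polynomial manifold computed from a finite experiment can be guaranteed to carry globally bounded sliding dynamics.

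## 1 Introduction

A sliding mode controller holds a chosen function of the state at zero and thereby removes matched uncertainty from the motion. Second-order sliding mode (SOSM) controllers do so with a continuous input. The standard examples are the super-twisting algorithm (Levant 1993) and the suboptimal algorithm (Bartolini et al. 1998), whose input is Lipschitz.

These algorithms need a bound on the derivative of the perturbation. Known state-dependent bounds can be handled by variable gains (Gonzalez et al. 2012), and unknown constant bounds by adaptation (Incremona et al. 2016; Negrete-Chávez & Moreno 2016). Barrier-function designs (Obeid et al. 2020; Chitour et al. 2022) confine the sliding variable to a prescribed neighborhood of zero, under bounds on the perturbation as a function of time. When the perturbation is an unknown function of the state, the existence of such bounds is part of what must be proved.

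A second difficulty is to choose the sliding variable without a model. Stabilizers for polynomial systems can be computed from noisy data if one controller serves every model consistent with the data (Guo et al. 2022; Chen et al. 2025; Huang et al. 2025). Riva et al. (2026) give a data-driven sliding mode design for linear plants.

The closest work is that of Samari et al. (2025). They compute a polynomial sliding variable from a matrix inequality and apply an adaptive suboptimal controller. Their closed-loop theorem gives finite-time sliding and semiglobal ultimate boundedness. Besides their standing assumptions, it requires that:

- **(H1)** the matrix inequality is feasible;
- **(H2)** a Levant differentiator is tuned so that it converges, and has converged before the controller starts;
- **(H3)** the reaching phase is well defined and the drift of the second derivative of the sliding variable, which depends on the closed-loop state and input, is bounded along it.

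Adaptive control offers ways to learn during operation. The regulation-triggered schemes of Karafyllis & Krstic (2018) and Karafyllis et al. (2018) cover general linearly parameterized plants, with guarantees for the disturbance-free case. Karafyllis et al. (2024) treat disturbances under a strict-feedback structure. Lyapunov-based supervision (Angeli & Mosca 2002) uses a finite bank that contains a stabilizer. Consistent model chasing (Ho et al. 2021) works in discrete time with controllers that tolerate a positive parameter error. For the plants of Section 4.2, polynomial feedback provides neither such a bank nor such a tolerance.

**Central Contribution.** We work under the standing assumptions of Samari et al., recalled below as Assumptions 1–3.

1. We give a differentiator-free SOSM controller with a bounded Lipschitz input. Under (H1) alone, it achieves their ultimate bound from every initial state with one tuning (Theorem 1).
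2. We remove (H1) as well (Theorem 2, the main result). The sliding variable is redesigned finitely many times from closed-loop data, by instantaneous and generally nonconvex selections. No rank, excitation or small-noise condition is needed. A prescribed ultimate bound on the upper state that is certifiable with the true model is met within a factor $1+\varepsilon$.
3. We show that (H1) is a serious restriction. It always fails if the order is at least three, the degree bound is even, and the noise bound is strict (Proposition 1). For an explicit family, no other offline choice of a polynomial manifold can guarantee globally bounded sliding dynamics either (Proposition 2).

**Notation.** The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product, in the Frobenius sense for matrices. The supremum of $\|d(t)\|$ over $t\ge0$ is $\|d\|_\infty$. The projection onto $[-Z,Z]$ is $\operatorname{sat}_Z$. The set-valued sign is $\operatorname{Sgn}$, with $\operatorname{Sgn}(0)=[-1,1]$.

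## 2 Problem Formulation

### 2.1 System Description

Consider

$$
\dot x_r=A\mathcal M(x_r)+ax_n+d_r,\qquad \dot x_n=f(x)+bu+d_n, \tag{1}
$$

with exactly measured state $x=(x_r,x_n)\in\mathbb R^{n-1}\times\mathbb R$. The vector $\mathcal M(x_r)\in\mathbb R^N$ lists all monomials of degrees $1,\dots,D$, and $D$ is known. The matrix $A$, the vector $a$, the constant $b>0$ and the locally Lipschitz function $f$ are unknown. No growth condition is imposed on $f$. Put

$$
S=[a\;\;A],\qquad \xi(x)=\begin{bmatrix}x_n\\ \mathcal M(x_r)\end{bmatrix},\qquad p=(n-1)(N+1).
$$

The upper dynamics then read $\dot x_r=S\xi(x)+d_r$, and $S$ has $p$ entries.

**Assumption 1.** The disturbances $d_r$ and $d_n$ are bounded and Lipschitz on $[0,\infty)$. A constant $\bar d>0$ with $\|d_r\|_\infty\le\bar d$ is known.

### 2.2 Design Approach

Following Samari et al., we regard $x_n$ as the input of the upper dynamics.

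**Definition 1.** A *certificate* for $\hat S=[\hat a\;\;\hat A]$ is a tuple $(\varphi,V,\kappa,\rho)$ with the following properties. The function $\varphi$ is a polynomial with $\varphi(0)=0$. The function $V$ is $C^1$, and $\underline\alpha\|z\|^2\le V(z)\le\overline\alpha\|z\|^2$ for some positive $\underline\alpha,\overline\alpha$. The constants $\kappa>0$ and $\rho\ge0$ satisfy

$$
\nabla V(z)^\top\big(\hat A\mathcal M(z)+\hat a\varphi(z)+d\big)\le-\kappa V(z)+\rho\|d\|^2\quad\text{for all }z,d\in\mathbb R^{n-1}. \tag{2}
$$

The *gain* of the certificate is $\sqrt{\rho/(\kappa\underline\alpha)}$.

**Assumption 2.** The true matrix $S$ has a certificate.

Only existence is assumed. Neither the certificate, nor the degree of $\varphi$, nor a bound on $S$ is known.

**Problem 1.** Find one controller that, from every initial state of (1), keeps $x$ bounded, produces a bounded Lipschitz input, and after a finite time enforces $x_n=\varphi(x_r)$ for some polynomial $\varphi$. The ultimate bound on $x$ should be independent of $x(0)$, $f$, $b$ and $d_n$.

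## 3 Data-Driven Framework

Section 3.1 recalls the offline design and identifies an obstruction to it. Section 3.2 constructs the SOSM controller for a given polynomial. Section 3.3 selects the polynomial online and proves the main theorem.

### 3.1 Offline Sliding Variable Design

Let the columns of $\mathcal G$ be samples of $\xi(x)$ from an experiment, and let those of $\mathcal O^+$ approximate the corresponding values of $\dot x_r$.

**Assumption 3.** For a known matrix $\mathcal Y$, the true $S$ belongs to

$$
\mathcal S_0=\{\hat S:(\mathcal O^+-\hat S\mathcal G)(\mathcal O^+-\hat S\mathcal G)^\top\preceq\mathcal Y\}.
$$

Samari et al. obtain such a $\mathcal Y$ from $\bar d$ and a bound on the differentiation error. We also allow the case of no experiment, in which $\mathcal S_0$ is the whole space.

Hypothesis (H1) asks for constants $\kappa,\rho>0$, a matrix $Q\succ0$, a polynomial row $\mathcal K$ and a polynomial $\varpi\ge0$ such that, for all $z$,

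$$
\begin{bmatrix}\rho^{-1}I+\kappa Q-\varpi(z)(\mathcal O^+\mathcal O^{+\top}-\mathcal Y)&\mathcal B(z)^\top+\varpi(z)\mathcal O^+\mathcal G^\top\\ \mathcal B(z)+\varpi(z)\mathcal G\mathcal O^{+\top}&-\varpi(z)\mathcal G\mathcal G^\top\end{bmatrix}\preceq0. \tag{3}
$$

Here $\mathcal B(z)=\begin{bmatrix}\mathcal K(z)\\ \Omega(z)Q\end{bmatrix}$, and $\Omega$ is a polynomial matrix with $\mathcal M(z)=\Omega(z)z$.

**Lemma 1** (Samari et al. 2025, Theorem 1). Suppose that (3) holds, and let $P=Q^{-1}$. Then $\varphi(z)=\mathcal K(z)Pz$ and $V(z)=z^\top Pz$, with $\kappa$ and $\rho$, form a certificate for every $\hat S\in\mathcal S_0$.

*Proof.* Multiply (3) by $[I\;\;\hat S]$ on the left and by its transpose on the right. Since $\hat S\in\mathcal S_0$, this gives $\rho^{-1}I+\kappa Q+\hat S\mathcal B+\mathcal B^\top\hat S^\top\preceq0$. Evaluate this form at $Pz$ and use $2z^\top Pd\le\rho^{-1}\|Pz\|^2+\rho\|d\|^2$. ∎

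**Proposition 1.** Let $n\ge3$, and let $S$ be an interior point of $\mathcal S_0$, as it is when the inequality in Assumption 3 is strict. Suppose that $D$ is even, or that the coefficients of degree $D$ in $A$ all vanish. Then (3) is infeasible.

*Proof.* Suppose that (3) holds. Since $n-1\ge2$, there is $z\ne0$ with $z^\top Pa=0$. For every $\hat A$ near $A$, Lemma 1 applied to $[a\;\;\hat A]$ gives

$$
s\,z^\top P\hat A\mathcal M(sz)\le0\quad\text{for all }s\in\mathbb R.
$$

The coefficient of $s^{D+1}$ is $z^\top P\hat A_D\mathcal M_D(z)$, where the subscript selects the monomials of degree $D$. This is a nonzero linear functional of $\hat A_D$. If $D$ is even, it must vanish on an open set. If $A_D=0$, it must be nonpositive on a neighborhood of zero. Both are impossible. ∎

The obstruction does not depend on the number of samples or on how small the noise is.

### 3.2 SOSM Controller Design

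Fix $\delta\in(0,1]$. The controller is started with a polynomial $\varphi$, an initial input $u_0$, and a number $\chi_0$ satisfying $|x_n(0)-\chi_0|<\delta$. In this subsection, time is counted from the start.

Let $Z_0=|\chi_0-\varphi(x_r(0))|$ and define

$$
\begin{aligned}
Z(t)&=Z_0\max\{0,\,1-(1+Z_0^2/\delta^2)t\},\\
\chi&=\varphi(x_r)+\operatorname{sat}_{Z}\big(\chi_0-\varphi(x_r)\big),\qquad \sigma=x_n-\chi .
\end{aligned}\tag{4}
$$

Then $\chi(0)=\chi_0$, and $\sigma=x_n-\varphi(x_r)$ for $t\ge1$. As long as $|\sigma|<\delta$,

$$
|\chi|\le\max\{|\chi_0|,|\varphi(x_r)|\},\qquad |x_n-\varphi(x_r)|\le\delta+Z,\qquad \int_0^\infty Z^2\,dt\le\delta^2. \tag{5}
$$

Introduce the decaying peak envelope

$$
r(t)=\max\Big\{2-t,\ \max_{0\le s\le t}\big(|\sigma(s)|^{1/2}-(t-s)\big)\Big\}. \tag{6}
$$

The control law is

$$
u=v-\ell\,\frac{\sigma}{r}-\frac{\sigma}{\delta-|\sigma|},\qquad \dot v\in-\ell\operatorname{Sgn}(\sigma). \tag{7}
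$$

Here $\sigma/r:=0$ when $r=0$, and $v(0)$ is chosen so that $u(0)=u_0$. The gain $\ell$ is continuous and equals $1$ on $[0,1]$. For integers $j\ge1$ and $t\in(j,j+1)$,

$$
\dot\ell(t)=\begin{cases}0,&\text{if }\sigma\equiv0\text{ on }[j-1,j],\\ 1,&\text{otherwise.}\end{cases} \tag{8}
$$

**Remark 1.** With $|\sigma|^{1/2}$ in place of $r$, the first two terms of (7) form the super-twisting law, whose input is not Lipschitz at transversal zeros of $\sigma$. The envelope removes this defect. The use of stored peaks goes back to the suboptimal algorithm. The third term is a funnel feedback (Ilchmann et al. 2002), and (8) is a windowed form of the familiar rule of raising the gain until sliding occurs. The piecewise function $E$ in the proof below is modeled on that of Seeber & Horn (2017).

A *solution* is a locally absolutely continuous pair $(x,v)$ that satisfies $|\sigma|<\delta$ everywhere and the equations almost everywhere. Since $|\sigma/r|\le|\sigma|^{1/2}$, the input is continuous in time. On each $[j,j+1]$, where $\ell$ is fixed by the past, it is a continuous causal functional of $(x,v)$. The map $\operatorname{Sgn}$ is upper semicontinuous with compact convex values. Local existence and continuation therefore follow by the usual delayed approximations and the Arzelà–Ascoli theorem (see Aubin & Cellina 1984). All statements below hold for every maximal solution, so uniqueness is not needed.

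**Lemma 2.** Let Assumption 1 hold, let $\varphi$ be any polynomial, and consider a maximal solution of (1), (4), (6)–(8) on $[0,T)$.

- (a) The input is Lipschitz on every compact subinterval of $[0,T)$.
- (b) If $x_r$ is bounded on $[0,T)$, then $T=\infty$ and there is $t_r>1$ such that $\sigma=\dot\sigma=0$ on $[t_r,\infty)$. Moreover, $x,u,v,\ell$ are bounded and $u$ is Lipschitz on $[0,\infty)$.

*Proof.* We repeatedly use the fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide.

*Step 1: preliminaries.* By (6), $|\sigma|^{1/2}\le r\le2$, and $r(t)+t$ is a nondecreasing running maximum. Where $r>|\sigma|^{1/2}$, this maximum is locally constant, so $\dot r=-1$. Near a time with $r=|\sigma|^{1/2}>0$, it is the running maximum of a Lipschitz function. Hence $r$ is locally Lipschitz on $\{r>0\}$, and almost everywhere on that set

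$$
|\dot r|\le1+\frac{|\dot\sigma|}{r},\qquad \Big|\frac{d}{dt}\frac{\sigma}{r}\Big|\le1+\frac{2|\dot\sigma|}{r}. \tag{9}
$$

For $t>1$, the function $\sigma$ is $C^1$ and $\dot\sigma=bu+h(t,\sigma)$, where

$$
h(t,s)=f\big(x_r,\varphi(x_r)+s\big)+d_n-\nabla\varphi(x_r)^\top\big(A\mathcal M(x_r)+a\varphi(x_r)+as+d_r\big)
$$

and $x_r,d_r,d_n$ are evaluated at $t$. If $x_r$ is bounded on an interval $I$, then so are $x_n$ and $\dot x_r$, by (5). In that case $h$ is bounded and Lipschitz on $I\times[-\delta,\delta]$. With $\beta=b\ell$ and $w=bv+h(t,0)$, we have, for $t>1$,

$$
\dot\sigma=w-\beta\frac{\sigma}{r}-\frac{b\sigma}{\delta-|\sigma|}+h(t,\sigma)-h(t,0). \tag{10}
$$

*Step 2: proof of (a).* Fix $T'<T$. On $[0,T']$, the functions $\sigma,v,\ell$ are Lipschitz and $\max|\sigma|<\delta$. It remains to treat $\sigma/r$. This function is continuous and vanishes on $\{r=0\}$. By (9), it suffices to bound $|\dot\sigma|/r$ on $\{r>0\}$, which is immediate where $r\ge1/2$.

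Let $0<r(t)<1/2$. Then $t>3/2$, so the window $I=[t-r(t),t]$ lies in $(1,T']$. By (10), there is a constant $C$ such that, on $(1,T']$, we have $|\dot\sigma-w|\le Cr$ and $w$ is $C$-Lipschitz.

On $I$ we have $r\le2r(t)$. The values of $\sigma$ at the two ends of $I$ therefore differ by at most $5r(t)^2$. The mean value theorem gives $s\in I$ with $|\dot\sigma(s)|\le5r(t)$. Consequently,

$$
|\dot\sigma(t)|\le|\dot\sigma(s)|+Cr(s)+|w(t)-w(s)|+Cr(t)\le(5+4C)\,r(t).
$$

*Step 3: no finite escape.* From now on, let $x_r$ be bounded. Suppose that $T<\infty$. Then $x,\dot\chi,\ell,v$ and $\sigma/r$ are bounded on $[0,T)$. Thus $\dot\sigma$ equals $-b\sigma/(\delta-|\sigma|)$ plus a bounded term. It follows that $|\sigma|$ decreases whenever it is close enough to $\delta$, so $\sup|\sigma|<\delta$. Then $\dot x$ and $\dot v$ are bounded, and the solution extends beyond $T$. Hence $T=\infty$.

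*Step 4: exact sliding.* Let $L$ be a Lipschitz constant of $h$ on $[0,\infty)\times[-\delta,\delta]$. Suppose that $\sigma$ does not vanish identically on any half-line. By (8), $\beta\to\infty$. Consider only times $t>1$ with $\beta\ge\max\{4L,36\}$, so that $\beta-2L\ge3\sqrt\beta$. Since $r\le2$, equations (7) and (10) give, almost everywhere on $\{\sigma\ne0\}$,

$$
\frac{d|\sigma|}{dt}\le w\operatorname{sign}\sigma-3\sqrt\beta\,\frac{|\sigma|}{r},\qquad |\dot w+\beta\operatorname{sign}\sigma|\le\frac\beta2 . \tag{11}
$$

Define

$$
W=\frac{w^2}{4\beta},\qquad E=\begin{cases}\max\{|\sigma|,W\},&\sigma w\ge0,\\ |\sigma|+W,&\sigma w\le0,\end{cases}\qquad U=\max\{E,r^2\}.
$$

The two formulas for $E$ agree when $\sigma w=0$, so $E$ is locally Lipschitz in time. The function $U$ is continuous, and locally Lipschitz on $\{U>0\}$. We claim that $\dot U\le-\sqrt U$ almost everywhere on $\{U>0\}$.

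If $r^2>E$, then $r>|\sigma|^{1/2}$, and $\dot U=-2\sqrt U$.

Otherwise $U=E>0$ and $\dot U=\dot E$ almost everywhere. At almost every zero of $\sigma$ we have $w=\dot\sigma=0$, and hence $E=0$. We may therefore assume $\sigma\ne0$. Note that

$$
r\le\sqrt E,\qquad |w|\le2\sqrt{\beta E},\qquad \dot W\le\frac{w\dot w}{2\beta}.
$$

By (11), one of the following applies almost everywhere.

- If $\sigma w\ge0$ and $E=|\sigma|$, then $\dot E\le2\sqrt{\beta E}-3\sqrt{\beta E}\le-\sqrt E$.
- If $\sigma w\ge0$ and $E=W$, then $\dot E\le-|w|/4=-\tfrac12\sqrt{\beta E}\le-\sqrt E$.
- If $\sigma w<0$, then $\dot E\le-|w|-|\sigma|/\sqrt E+\tfrac34|w|$. Since $|w|/4\ge w^2/(8\sqrt{\beta E})\ge W/\sqrt E$, we again get $\dot E\le-\sqrt E$.

This proves the claim. Hence $U$ reaches zero in finite time and stays there, which contradicts the supposition.

Thus $\sigma\equiv0$ on some $[t_r,\infty)$, and $\ell$ is eventually constant. On that half-line, $u=v=-h(t,0)/b$ is bounded and Lipschitz. Together with (a) and (5), this proves (b). ∎

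**Theorem 1.** Let Assumption 1 hold, and let $(\varphi,V,\kappa,\rho)$ be a certificate for $S$ with gain $\gamma$. Apply (4), (6)–(8) with this $\varphi$, with $\chi_0=x_n(0)$, and with any $\delta\in(0,1]$. For every $x(0)$ and $u_0$, every solution satisfies the conclusions of Lemma 2(b), and

$$
\sqrt{V(x_r(t))}\le e^{-\kappa t/2}\sqrt{V(x_r(0))}+\sqrt{\rho/\kappa}\,\Big(\|d_r\|_\infty+(1+\sqrt\kappa)\|a\|\delta\Big) \tag{12}
$$

for all $t\ge0$. With $R=\gamma\limsup_{t\to\infty}\|d_r(t)\|$, we also have

$$
\limsup_{t\to\infty}\|x_r(t)\|\le R,\qquad \limsup_{t\to\infty}|x_n(t)|\le\max_{\|z\|\le R}|\varphi(z)|. \tag{13}
$$

*Proof.* Apply (2) with $d=d_r+a(x_n-\varphi(x_r))$ and use (5). On the interval of existence,

$$
\dot V\le-\kappa V+\rho\big(\|d_r\|+\|a\|\delta+\|a\|Z\big)^2 .
$$

Integration and Minkowski's inequality give (12). Hence $x_r$ is bounded and Lemma 2(b) applies. After $t_r$, we have $x_n=\varphi(x_r)$ and $\dot V\le-\kappa V+\rho\|d_r\|^2$, which gives (13). ∎

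**Remark 2.** Under (H1) and Assumption 3, Lemma 1 supplies the certificate, and $\gamma\bar d$ is exactly the radius $R_r$ of Samari et al. Their ultimate bound therefore holds globally, without (H2) or (H3). The transient bound (12) is independent of $f$, $b$, $d_n$ and $x_n(0)$.

If $d_r\to0$, then $x\to0$. We state convergence rather than Lyapunov stability because, for their controller as for ours, $x=0$ is not an equilibrium when $f(0)+bu_0+d_n(0)\ne0$.

### 3.3 Online Sliding Variable Design

We now drop (H1). A *design* is a matrix $\hat S\in\mathcal S_0$ together with a certificate for it. For an integer $m\ge1$ and $\gamma\in(0,\infty]$, let $\mathcal C_m^\gamma$ be the set of designs with

$$
\|\hat S\|\le m,\quad \|z\|^2\le V(z)\le m\|z\|^2,\quad \kappa\ge1/m,\quad \rho\le m,\quad \sqrt{\rho/\kappa}\le\gamma,
$$

for which the degree of $\varphi$ and the absolute values of its coefficients are at most $m$. After division of $V$ and $\rho$ by $\underline\alpha$, every design of gain at most $\gamma$ belongs to some $\mathcal C_m^\gamma$.

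**Epochs.** Fix $\varepsilon>0$ and set $t_0=0$. At time $t_k$, the controller selects a design $(\hat S_k,\varphi_k,V_k,\kappa_k,\rho_k)$ and a tolerance $\tau_k\ge0$. It then restarts the controller of Section 3.2 with $\varphi_k$, taking the current values of $\chi$ and $u$ as $\chi_0$ and $u_0$. For $k=0$, it takes $\chi_0=x_n(0)$. Thus $\chi$, $\sigma$ and $u$ are continuous across epochs.

**Measurements.** For $t\ge t_k$, put

$$
\eta_k(t)=e^{-\kappa_k(t-t_k)},\qquad \mathcal F_k[g](t)=\int_{t_k}^te^{-\kappa_k(t-s)}g(s)\,ds.
$$

With $V_k$, $\nabla V_k$ and $\xi$ evaluated along the trajectory, define

$$
\begin{aligned}
\mu_k&=\eta_k+\mathcal F_k[\|\nabla V_k\|],\qquad G_k(t)=\frac{\mathcal F_k[\nabla V_k\,\xi^\top]}{\mu_k},\\
y_k(t)&=\frac{V_k(x_r(t))-\eta_kV_k(x_r(t_k))-\kappa_k\mathcal F_k[V_k]}{\mu_k}.
\end{aligned}\tag{14}
$$

These signals require first-order filters and no derivatives of the state.

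**Trigger.** Let

$$
X_k=1+\|x_r(t_k)\|,\qquad \theta_k(t)=(1+\varepsilon)\tau_k+X_k\eta_k(t).
$$

The epoch ends at the first time $t_{k+1}$ at which

$$
y_k(t)-\langle\hat S_k,G_k(t)\rangle=\theta_k(t). \tag{15}
$$

The left side vanishes at $t_k$, so $t_{k+1}>t_k$. The controller stores $\bar y_k=y_k(t_{k+1})$ and $\bar G_k=G_k(t_{k+1})$. The misfit of a matrix is

$$
J_k(\hat S)=\max_{j<k}|\bar y_j-\langle\hat S,\bar G_j\rangle|,\qquad J_0=0.
$$

**Selection.** At time $t_k$, apply the following rule.

- **(S1)** If some design in $\bigcup_m\mathcal C_m^\gamma$ has $J_k(\hat S)=0$, select any such design and set $\tau_k=0$.
- **(S2)** Otherwise, find the least $m$ for which $\mathcal C_m^\gamma$ contains a design with $J_k(\hat S)\le\bar d$. Select any such design and set $\tau_k=\bar d$.

**Remark 3.** Estimation from the Lyapunov equation is due to Pomet & Praly (1992). Updating only when a data inequality is violated goes back to Yakubovich (see Bondarko & Yakubovich 1992) and also appears in Ho et al. (2021). Step (S1) uses the dimension-reduction idea of regulation-triggered control. The determinant argument in Lemma 4 is the one used for the eluder dimension (Russo & Van Roy 2013). The additional ingredient here is the term $X_k\eta_k$. It ensures that an epoch in which a large state grows exposes a prediction error proportional to that state.

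**Lemma 3.** Let Assumption 1 hold, and put $\zeta=x_n-\varphi_k(x_r)$. At every time $t$ of epoch $k$, including its end,

$$
|y_k(t)-\langle S,G_k(t)\rangle|\le\|d_r\|_\infty,\qquad \|G_k(t)\|\le\max_{[t_k,t]}\|\xi\|, \tag{16}
$$

$$
V_k(x_r(t))\le\eta_k(t)\big(V_k(x_r(t_k))+\theta_k(t)\big)+\rho_k\int_{t_k}^te^{-\kappa_k(t-s)}\big(\theta_k(t)+\|\hat a_k\||\zeta(s)|\big)^2ds. \tag{17}
$$

If (15) never occurs, the epoch lasts forever and the conclusions of Lemma 2(b) hold on it.

*Proof.* Integration by parts gives

$$
\mu_ky_k=\mathcal F_k[\dot V_k]=\mu_k\langle S,G_k\rangle+\mathcal F_k[\nabla V_k^\top d_r].
$$

Since $\mu_k\ge\mathcal F_k[\|\nabla V_k\|]$, both bounds in (16) follow.

Fix $t$ and write $\theta=\theta_k(t)$. During the epoch, $y_k(t)\le\langle\hat S_k,G_k(t)\rangle+\theta$. Multiplication by $\mu_k$ yields

$$
V_k(x_r(t))\le\eta_k\big(V_k(x_r(t_k))+\theta\big)+\mathcal F_k\big[\nabla V_k^\top\hat S_k\xi+\theta\|\nabla V_k\|+\kappa_kV_k\big].
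$$

Apply (2) for $\hat S_k$ with $d=\hat a_k\zeta+\theta\nabla V_k/\|\nabla V_k\|$, omitting the second term where $\nabla V_k=0$. The expression in square brackets is then at most $\rho_k(\theta+\|\hat a_k\||\zeta|)^2$. This proves (17).

If (15) never occurs, then (17) and (5) bound $x_r$ on the maximal interval of existence, and Lemma 2(b) applies. ∎

Estimate (17) holds even if the selected model is wrong. What remains is to exclude infinitely many epochs.

**Lemma 4.** Let $c,\omega,\Gamma>0$, and let $e_i,g_i\in\mathbb R^p$, $i=1,\dots,q$, satisfy

$$
\|e_i\|\le c,\qquad |e_i^\top g_l|\le c\ \ (l<i),\qquad e_i^\top g_i\ge\omega,\qquad \|g_i\|\le\Gamma.
$$

Then $\big(\omega^2/(qc^2)\big)^q\le(1+q\Gamma^2)^p$.

*Proof.* Put $H_i=I+\sum_{l\le i}g_lg_l^\top$. Then $e_i^\top H_{i-1}e_i\le qc^2$. The Cauchy–Schwarz inequality gives $g_i^\top H_{i-1}^{-1}g_i\ge\omega^2/(qc^2)$. Now multiply the identities $\det H_i=(1+g_i^\top H_{i-1}^{-1}g_i)\det H_{i-1}$ and use $H_q\preceq(1+q\Gamma^2)I$. ∎

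**Lemma 5.** Let Assumption 1 hold. Suppose that $J_k(\hat S_k)\le\tau_k$, that the tolerances are nondecreasing and bounded, and that all designs selected with $\tau_k>0$ lie in one set $\mathcal C_m^\infty$. Then there are finitely many epochs, and $\tau_k=0$ is possible only for $k\le p$.

*Proof.* Suppose that $\tau_k=0$. The sets $\{J_j=0\}$, $j=0,\dots,k$, are then nonempty nested affine spaces. By (15), $\hat S_j$ belongs to the $j$th space but not to the next. Their dimensions strictly decrease from $p$, so $k\le p$.

Now suppose that there are infinitely many epochs, whether or not the times $t_k$ accumulate. Then $\tau_k\uparrow\tau_\infty\in(0,\infty)$. Choose $k_0>p$ such that

$$
(1+\varepsilon)\tau_k\ge(1+\varepsilon/2)\tau_\infty\quad\text{for }k\ge k_0. \tag{18}
$$

Only indices $k\ge k_0$ are considered below.

*Step 1: growth exposes a large error.* By (5), the last term of (17) is at most

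$$
3m\big(m\theta_k(t)^2+m^3\delta^2+m^2\delta^2\big).
$$

Also $V_k(x_r(t_k))\le mX_k^2$, $\theta_k\le(1+\varepsilon)\tau_\infty+X_k\eta_k$, and $\eta_k\le1\le X_k$. Hence there is $\Lambda\ge1$, independent of $k$, such that

$$
(1+\|x_r(t)\|)^2\le\frac{\Lambda^2}{2}\big(\eta_k(t)X_k^2+1\big)\le\Lambda^2X_k^2\quad\text{on }[t_k,t_{k+1}]. \tag{19}
$$

In particular, $X_{k+1}\le\Lambda X_k$. If $X_{k+1}\ge X_k\ge\Lambda$, the first inequality in (19) forces $\eta_k(t_{k+1})\ge\Lambda^{-2}$. In that case, (15) and (16) give

$$
\langle S-\hat S_k,\bar G_k\rangle\ge\Lambda^{-2}X_k-\|d_r\|_\infty. \tag{20}
$$

*Step 2: the regressors grow polynomially.* Suppose that $X_i\le B$ for $k_0\le i\le k$. By (19), $\|x_r\|\le\Lambda B$ on $[t_{k_0},t_{k+1}]$. In each of these epochs, $|\varphi_i(x_r)|$ is therefore at most a fixed multiple of $B^m$. Applying the first bound in (5) successively shows that $|\chi|$ is at most the larger of this multiple and $|\chi(t_{k_0})|$. Since $|x_n|\le|\chi|+\delta$, (16) gives

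$$
\|\bar G_k\|\le C_1B^\nu,\qquad \nu=\max\{D,m\}, \tag{21}
$$

with $C_1$ independent of $k$ and $B$.

*Step 3: the sequence $X_k$ is bounded.* Suppose not. Let $k_1<k_2<\cdots$ list the indices $k\ge k_0$ with $X_{k+1}>\max_{k_0\le i\le k}X_i$, and set $B_j=X_{k_j+1}$. Then $B_j\uparrow\infty$, and (19) gives

$$
X_{k_j}\ge B_j/\Lambda,\qquad B_{j+1}\le\Lambda X_{k_{j+1}}\le\Lambda B_j.
$$

By (20) and (21), for all large $j$,

$$
\langle S-\hat S_{k_j},\bar G_{k_j}\rangle\ge\frac{B_j}{2\Lambda^3},\qquad \|\bar G_{k_j}\|\le C_1B_j^\nu.
$$

Fix an integer $q>p\nu$. For $i=1,\dots,q$, regard $e_i=S-\hat S_{k_{j+i}}$ and $g_i=\bar G_{k_{j+i}}$ as vectors in $\mathbb R^p$. We have $\|e_i\|\le\|S\|+m$. For $l<i$, (16) and the misfit bound give $|e_i^\top g_l|\le\|d_r\|_\infty+\tau_\infty$. Lemma 4 thus applies with a constant $c$ independent of $j$, and yields

$$
\Big(\frac{B_j^2}{4\Lambda^6qc^2}\Big)^q\le\big(1+qC_1^2\Lambda^{2q\nu}B_j^{2\nu}\big)^p .
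$$

Since $q>p\nu$, this fails for large $j$.

*Step 4: conclusion.* By Step 3 and (21), there is $\Gamma>0$ with $\|\bar G_k\|\le\Gamma$ for all $k\ge k_0$. For $l>k\ge k_0$, the relations (15), (18) and $J_l(\hat S_l)\le\tau_\infty$ give

$$
\langle\hat S_l-\hat S_k,\bar G_k\rangle\ge(1+\varepsilon)\tau_k-\tau_\infty\ge\varepsilon\tau_\infty/2 .
$$

So infinitely many matrices in the ball of radius $m$ have mutual distances at least $\varepsilon\tau_\infty/(2\Gamma)$. This is impossible. ∎

We can now state the main result.

**Theorem 2.** Let Assumptions 1–3 hold. Fix $\varepsilon>0$, $\delta\in(0,1]$, and $\gamma\in(0,\infty]$ such that $S$ has a certificate of gain at most $\gamma$. The choice $\gamma=\infty$ is always allowed. Let $m^\star$, which the controller does not know, be the least $m$ for which $\mathcal C_m^\gamma$ contains a design with matrix $S$.

Then the selection (S1)–(S2) is always possible. For every $x(0)$ and $u(0)$, every closed-loop solution has the following properties.

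- **(i)** It exists on $[0,\infty)$ and involves a finite number $K$ of redesigns. The signals $x,u,v,\ell$ are bounded, and $u$ is Lipschitz on $[0,\infty)$.
- **(ii)** After a finite time, $\sigma=x_n-\varphi_K(x_r)$ satisfies $\sigma=\dot\sigma=0$.
- **(iii)** With $R=(1+\varepsilon)\min\{\gamma,m^\star\}\,\bar d$,
$$
\limsup_{t\to\infty}\|x_r(t)\|\le R,\qquad \limsup_{t\to\infty}|x_n(t)|\le\max_{\|z\|\le R}|\varphi_K(z)|.
$$
Moreover, $\limsup_{t\to\infty}\|x(t)\|$ is at most a constant independent of $x(0)$, $u(0)$, $f$, $b$, $d_n$ and the data.
- **(iv)** If $d_r\equiv0$, then $K\le p$ and $x(t)\to0$ exponentially.

*Proof.* By (16), $J_k(S)\le\|d_r\|_\infty\le\bar d$. Hence (S2) always succeeds with some $m\le m^\star$, and its designs lie in $\mathcal C_{m^\star}^\gamma$. Since $J_{k+1}\ge J_k$, once (S1) fails it fails forever, so the tolerances are nondecreasing. Lemma 5 shows that there is a last epoch $K$.

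Lemma 2(a) applies to each earlier epoch, and Lemma 3 to the last one. Since $u$ is continuous at the restarts, (i) and (ii) follow.

In the last epoch, $\zeta$ is bounded and vanishes after a finite time, while $\theta_K(t)\to(1+\varepsilon)\tau_K$. Letting $t\to\infty$ in (17) and using $\|z\|^2\le V_K(z)$ gives

$$
\limsup_{t\to\infty}\|x_r(t)\|\le(1+\varepsilon)\sqrt{\rho_K/\kappa_K}\;\tau_K. \tag{22}
$$

If $\tau_K=0$, then (17) gives $V_K(x_r(t))=O(e^{-\kappa_Kt})$. By (ii) and $\varphi_K(0)=0$, the whole state tends to zero exponentially.

If $\tau_K=\bar d$, the last design lies in $\mathcal C_{m^\star}^\gamma$. Then $\sqrt{\rho_K/\kappa_K}\le\min\{\gamma,m^\star\}$, and the degree and coefficients of $\varphi_K$ are bounded by $m^\star$. As $m^\star$ depends only on $S$ and $\gamma$, (iii) follows in both cases.

Finally, if $d_r\equiv0$, then $J_k(S)=0$ for all $k$. Thus (S1) always applies, $\tau_K=0$, and Lemma 5 gives $K\le p$. ∎

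If a suitable family of designs is known, the bound $\bar d$ can be dispensed with.

**Corollary 1.** Let Assumption 1 hold with $\bar d$ unknown. Suppose that a known family $\mathcal C\subset\mathcal C_m^\gamma$, with $\gamma<\infty$, has a closed set of matrices that contains $S$. Replace (S1)–(S2) by minimizing $J_k$ over $\mathcal C$, and let $\tau_k$ be the minimum. Then (i), (ii) and (iv) hold, and

$$
\limsup_{t\to\infty}\|x_r(t)\|\le(1+\varepsilon)\gamma\|d_r\|_\infty .
$$

*Proof.* The minimum exists by compactness. It is nondecreasing in $k$ and at most $J_k(S)\le\|d_r\|_\infty$. Lemma 5 therefore applies, and the claims follow from Lemmas 2 and 3 and (22) as above. ∎

**Algorithm 1** (controller of Theorem 2).

*Require:* $\mathcal M,\bar d,\gamma,\varepsilon,\delta$, and optionally offline data.

1. Set $k=0$, $t_0=0$ and $\chi(0)=x_n(0)$.
2. Select a design and $\tau_k$ by (S1)–(S2).
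3. Run (4), (6)–(8) with $\varphi_k$, starting from the current $\chi$ and $u$. Run the filters (14).
4. If (15) occurs, store $(\bar y_k,\bar G_k)$, increase $k$ by one, and return to step 2.

**Remark 4** (computation). For arbitrary $C^1$ certificates, the selection rule defines a causal controller but is not a numerical procedure. The proof is unchanged if one allows only quadratic $V$ and caps the degree of $\varphi$, provided that $S$ has such a certificate of gain at most $\gamma$. The sets $\mathcal C_m^\gamma$ and their union are then semialgebraic, so each selection can be made by quantifier elimination (Tarski 1951). The problem is generally nonconvex, and we treat its solution as instantaneous. Unlike (3), it selects a model along with the feedback.

**Remark 5** (scope). The final polynomial $\varphi_K$ need not stabilize the true upper dynamics from other initial states, so the trigger must stay active. We give no uniform bound on the reaching time, on the size or rate of the input, or on $K$ when $d_r\not\equiv0$. The test in (8) relies on exact state measurement, and robustness to measurement noise is not claimed.

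## 4 Examples

Both examples are analytical.

### 4.1 Planar Systems

Let $n=2$ and $\gamma\in(0,\infty)$. Every $\hat S$ with $\hat a\ne0$ has the certificate

$$
\varphi(z)=-\frac{\hat A\mathcal M(z)+z/\gamma}{\hat a},\qquad V(z)=z^2,\qquad \kappa=1/\gamma,\qquad \rho=\gamma,
$$

because $-2z^2/\gamma+2zd\le-z^2/\gamma+\gamma d^2$. Its gain is $\gamma$. For every planar plant with $a\ne0$, Theorem 2 therefore gives exact sliding and any prescribed positive ultimate bound on $x_1$. No prior experiment and no knowledge of the sign of $a$ are needed. This covers the benchmark $\dot x_1=0.5x_1^2+x_2+d_1$ of Samari et al.

### 4.2 A Family Beyond Offline Design

For an unknown $c\in[1,2]$, consider

$$
\dot x_1=-x_1+(x_2-cx_1)^2+d_1,\qquad \dot x_2=x_3+d_2,\qquad \dot x_3=f(x)+bu+d_3. \tag{23}
$$

Put $e=x_2-cx_1$ and

$$
\varphi_c=c(e^2-x_1)-e-x_1e,\qquad V_c=x_1^2+e^2.
$$

On $x_3=\varphi_c$, we have $\dot e=-e-x_1e+d_2-cd_1$. Hence

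$$
\dot V_c=-2V_c+2x_1d_1+2e(d_2-cd_1)\le-V_c(x_r)+V_c(d_r).
$$

The matrix of $V_c$ has determinant one and trace at most six, so its eigenvalues lie in $[1/6,6]$. Thus $(\varphi_c,6V_c,1,36)$ is a certificate of gain six, and Assumption 2 holds. Corollary 1, used without offline data, gives exact sliding from every initial state and

$$
\limsup_{t\to\infty}\|x_r(t)\|\le6(1+\varepsilon)\|d_r\|_\infty .
$$

Each redesign minimizes a piecewise quadratic function of the single variable $c$. In contrast, a fixed polynomial manifold serves at most finitely many of these plants.

**Proposition 2.** Let $\varphi$ be any polynomial. For all but finitely many $c\in[1,2]$, the upper dynamics of (23), with $x_3=\varphi(x_1,x_2)$ and $d_r=0$, have solutions that escape in finite time.

*Proof.* On the line $x_2=sx_1$,

$$
\frac{d}{dt}(x_2-sx_1)=\varphi(x_1,sx_1)+sx_1-s(s-c)^2x_1^2. \tag{24}
$$

If $\varphi$ is affine, take $s=c/2$. Otherwise, let $\pi$ be its leading homogeneous part, and exclude the finitely many $c$ with $\pi(1,c)=0$. Take $s$ close to $c$ with $(s-c)\pi(1,c)>0$. In both cases, (24) has the sign of $s-c$ for all large $x_1$.

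On the set $\{x_1\ge B,\ (s-c)(x_2-sx_1)\ge0\}$, with $B>0$, we have $|x_2-cx_1|\ge|s-c|x_1$. For large $B$, it follows that $\dot x_1\ge\tfrac12(s-c)^2x_1^2$ there. The vector field points strictly inward on both boundary pieces. The set is therefore forward invariant, and every solution in it escapes in finite time. ∎

Now take any finite experiment on (23) with a continuous input, parameter $c_0$ and $d_r=0$. The same trajectory is produced by every nearby $c$ with

$$
d_1=(x_2-c_0x_1)^2-(x_2-cx_1)^2.
$$

This disturbance is continuously differentiable and, for $c$ close enough to $c_0$, smaller than $\bar d$ throughout the experiment. Whatever polynomial is computed from the data, its sliding dynamics thus have escaping solutions for all but finitely many of these indistinguishable plants.

## 5 Conclusion

For systems of the form (1) with exact state measurement and bounded Lipschitz disturbances, the existence of a certificate for the upper dynamics and a known bound on the unmatched disturbance suffice for global, exact second-order sliding with a bounded Lipschitz input. Feasibility of an offline matrix inequality, convergence of a differentiator, and boundedness during the reaching phase need not be assumed. The cost is a finite number of generally nonconvex redesigns, and none are needed when the offline inequality is feasible. Efficient selection rules, explicit bounds on the number of redesigns under disturbances, and noisy state measurements are left for future work.
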